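# The Worst Case for Antithetic Variates Under Monotonicity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Antithetic sampling never increases the variance of a monotone integrand, and it is known to save a definite amount when the slopes of the integrand are bounded below. We ask how little it can save under monotonicity alone, and which integrands save the least. For every monotone function of $d$ independent inputs, we show that the negative covariance of an antithetic pair is at least the squared Gini mean difference of the output divided by $4d$. The constant is optimal for every $d$. For monotone events of a given probability, we prove that series and parallel systems of identical components are exactly the worst case, provided that the dimension is large or the probability is close to $0$ or $1$. Geometrically, among monotone subsets of the cube with a given volume, a box or its complement has the largest overlap with its own reflection. The proof combines a spectral correlation inequality, a martingale stability argument, and a second-order variational argument.**

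***Index Terms*—Antithetic variates, variance reduction, correlation inequalities, monotone functions, system reliability.**

## I. Introduction

The antithetic variates method [1] estimates the integral of $g:(0,1)^d\to\mathbb R$ by evaluating $g$ at i.i.d. uniform points $U^{(1)},\dots,U^{(n)}$ and at their reflections. Its variance is

$$\operatorname{var}\Big(\frac1{2n}\sum_{k=1}^n\big(g(U^{(k)})+g(1-U^{(k)})\big)\Big)=\frac{\operatorname{var}(g)-\gamma(g)}{2n},\tag{1}$$

where $\gamma(g)=-\operatorname{cov}(g(U),g(1-U))$. Thus $\gamma(g)$ measures the gain over $2n$ independent evaluations. If $g$ is non-decreasing in each coordinate, Harris's inequality [2] gives $\gamma(g)\ge0$.

Hashemi, Lee, and Makur [3] made this guarantee quantitative by strengthening its hypothesis. If $g$ increases at rate at least $c$ in each of $d$ i.i.d. inputs, they show that the gain is at least $c^2\tau d$, where $\tau$ is the antithetic index of the input distribution. Many standard integrands fail this hypothesis for every $c>0$. Examples include maxima, and the indicator that a system of $d$ unreliable components works.

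The reason given in [3] for going beyond monotonicity is that constant functions have no gain. But constant functions also have no spread. We therefore fix the spread of the output and ask: *What is the smallest possible gain of a monotone integrand in dimension $d$, and which integrand attains it?*

### A. Main Contributions

Our results are as follows.

1) We bound the gain of every monotone integrand from below by its squared Gini mean difference divided by $4d$, and show that the constant is optimal in every dimension (Theorem 1).
2) We determine the exact minimum gain over monotone events of probability $p$, for all $p$ when $d$ is large, and for all $d$ when $p$ is close to $0$ or $1$ (Theorem 2).
3) We reduce this problem to systems of binary components and describe the systems that nearly attain the minimum (Propositions 3 to 5).
4) We derive variance reduction guarantees that need no slope condition, and strengthen the multivariate inequality of [3] (Corollary 6).

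### B. Related Literature

Antithetic sampling of monotone systems, including reliability models, is treated in [4], [5]. The closest quantitative result on antithetic variates is [3, Theorem 5].

The gain of an event is its covariance with its dual event. It can therefore be bounded by quantitative forms of Harris's inequality, which begin with [6] and extend to continuous spaces in [7], [8]. In particular, combining [7, Theorem 1.7] with the influence-sum inequality of [9] gives a gain of at least $cp^2(1-p)^2/d$ for events, with an unspecified $c>0$. So the order $1/d$ for events is implicit in earlier work. To our knowledge, the sharp constants, the exact minimum, and the extremal systems are new.

One of our tools, Lemma 7, adapts to biased bits the correlation inequality with which Chang, Liu, and Liu proved Chvátal's conjecture [10, Theorem 1.4]. The dimension count in its proof is their idea, and we use it in the eigenvalue form of [11], [12]. Our use of the Cauchy–Schwarz inequality on intersecting sets, and our shifting of mass between coordinates, are in the spirit of Motzkin and Straus [13]. Boxes and their complements also compete in the edge-isoperimetric problem on the grid [14].

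### C. Outline

Section II states the results. Section III proves the Gini bound and its consequences. Section IV develops the tools for binary systems. Section V proves the stability result, and Section VI turns it into the exact theorem. Section VII lists what remains open.

## II. Main Results

### A. Preliminaries

Throughout, $U$ is uniform on $(0,1)^d$, and moments of a function refer to its value at $U$. A function is *isotonic* if it is non-decreasing in each coordinate. An *isotonic event* is an isotonic function with values in $\{0,1\}$. We identify functions that agree almost everywhere.

Uniform inputs lose no generality. If $X_i=F_i^{-1}(U_i)$ for continuous CDFs $F_i$, then the antithetic counterpart $F_i^{-1}(1-F_i(X_i))$ equals $F_i^{-1}(1-U_i)$, and an isotonic function of $X$ is an isotonic function of $U$.

**Definition 1** (Antithetic gain). For square-integrable $f$ and $g$, let
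$$\gamma(f,g)\triangleq-\operatorname{cov}\big(f(U),g(1-U)\big).$$
The **antithetic gain** of $g$ is $\gamma(g)\triangleq\gamma(g,g)$.

This form is symmetric and bilinear, and it is non-negative on isotonic functions. The antithetic index of [3] is the gain of a quantile function. The *dual* $f^*(u)=1-f(1-u)$ of an isotonic event has the same gain as $f$ and the complementary probability.

### B. The Smallest Possible Gain

The *Gini mean difference* of $g$ is $\operatorname{gmd}(g)=\mathbb E|g(U)-g(U')|$, where $U'$ is an independent copy of $U$.

**Theorem 1** (Gini bound). *Every square-integrable isotonic $g:(0,1)^d\to\mathbb R$ satisfies*
$$\gamma(g)\ge\frac{\operatorname{gmd}(g)^2}{4d}.$$
*For each $d$, the constant $1/(4d)$ is the largest possible.*

The proof is in Section III-A. We now fix the whole output distribution, in the case of events.

**Definition 2** (Worst-case gain). Let $\Gamma_d(p)$ be the infimum of $\gamma(f)$ over isotonic events $f$ on $(0,1)^d$ with $\mathbb Ef=p$.

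We write $q=1-p$ and $\bar p=\max\{p,q\}$, and define
$$\Phi_d(z)=z^2-(2z^{1/d}-1)^d,\qquad \Psi(p)=\bar p\,\ln(1/\bar p).$$
For $p\le1/2$, the *symmetric parallel system* $\mathbb 1\{\max_iu_i>q^{1/d}\}$ has mean $p$ and gain $\Phi_d(q)$. Its dual is a *symmetric series system*. With $\alpha=\bar p^{-1/d}-1$, it follows that

$$\Gamma_d(p)\le\Phi_d(\bar p)=\bar p^2\big(1-(1-\alpha^2)^d\big)=(1+o(1))\frac{\Psi(p)^2}{d},\tag{2}$$

where the last equality holds as $\Psi(p)/d\to0$. Our main theorem says that these systems are the worst ones.

**Theorem 2** (Series and parallel systems are the worst case). *There are absolute constants $d_0$ and $p_0>0$ such that, if $p\in(0,1)$ and either $d\ge d_0$ or $\min\{p,1-p\}\le p_0$, then*
$$\Gamma_d(p)=\bar p^{\,2}-\big(2\bar p^{\,1/d}-1\big)^d.$$

The proof is completed in Section VI-B. Equivalently, in this range of parameters, every increasing set $A\subseteq(0,1)^d$ of volume $|A|\ge1/2$ satisfies the sharp inequality
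$$|A\cap(1-A)|^{1/d}\le2|A|^{1/d}-1.$$

We do not obtain explicit values of $d_0$ and $p_0$, and we do not know whether the formula holds for the remaining parameters. It is always correct within a factor of $4$, because Theorem 1 gives $\Gamma_d(p)\ge p^2q^2/d$, while $\Phi_d(\bar p)\le\bar p^2d\alpha^2\le(1-\bar p)^2/d$.

### C. Structure of the Worst Case

Theorem 2 rests on three propositions about the following class of events.

**Definition 3** (Binary system). A **binary system** is an isotonic event that depends on $u$ only through the bits $\mathbb 1\{u_i>t_i\}$, for thresholds $t_i\in(0,1)$. Coordinate $i$ is **upper** if $t_i\ge1/2$, and then we set $s_i=1$ and $x_i=\mathbb 1\{u_i>t_i\}$. Otherwise it is **lower**, and we set $s_i=-1$ and $x_i=\mathbb 1\{u_i\le t_i\}$.

Thus $x_i$ marks the rarer state of component $i$, which has probability $\lambda_i=\min\{t_i,1-t_i\}$. We view a binary system $f$ as a function of $x\in\{0,1\}^d$, and write $f_i^0,f_i^1$ for its restrictions to $x_i=0,1$. Let
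$$D_i=s_i(f_i^1-f_i^0)\in\{0,1\},\qquad\delta_i=\mathbb ED_i,\qquad w_i=\lambda_i\delta_i .$$
We call $w_i=w_i(f)$ the *weight* of coordinate $i$. Its *residual* $r_i$ is $\mathbb P(f_i^1=0)$ if $i$ is upper, and $\mathbb P(f_i^1=1)$ if $i$ is lower. An upper coordinate has zero residual exactly when $f=x_i\vee f_i^0$, that is, when it is connected in parallel with the rest of the system.

**Proposition 3** (Reduction). *For all $d$ and $p$, the infimum $\Gamma_d(p)$ is attained by a binary system.*

The proof is in Section IV-A. We call such a system a *minimizer*. The other two propositions concern sequences, whose index we suppress.

**Assumption 1** (Nearly extremal sequence). The binary systems $f$ have dimensions $d$ and means $p\in(0,1)$ with $p\to p_\infty\in[0,1)$. If $p_\infty>0$, then $d\to\infty$. Moreover, $\gamma(f)\le(1+o(1))\Psi(p)^2/d$.

We write $\omega=\Psi(p)/d$, which tends to $0$ under this assumption.

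**Proposition 4** (Stability). *Under Assumption 1, there is a set $V$ of $(1-o(1))d$ coordinates, either all upper or all lower, such that $r_i=o(1)$ and $w_i=(1+o(1))\omega$ uniformly in $i\in V$. If $p_\infty=0$, they are upper.*

**Proposition 5** (Exactness). *If, in addition, the systems are minimizers and the coordinates in $V$ are upper, then eventually $r_i=0$ for all $i\in V$.*

These are proved in Sections V and VI-A, respectively.

### D. Application to Monte Carlo Estimation

Through (1), each of the following bounds gives a variance guarantee.

**Corollary 6** (Variance reduction). *Let $g$ be isotonic, square-integrable, and non-constant.*

*(a) If $g$ takes values in an interval of length $M$, then $\gamma(g)\ge\operatorname{var}(g)^2/(M^2d)$.*

*(b) If $\operatorname{kurt}(g)=\mathbb E(g-\mathbb Eg)^4/\operatorname{var}(g)^2$ is finite, then*
$$\gamma(g)\ge\frac{\operatorname{var}(g)}{(\operatorname{kurt}(g)+3)\,d}.$$

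*(c) Suppose $g(U)=G(X)$, where the $X_i=F^{-1}(U_i)$ are square-integrable with antithetic index $\tau$. Suppose also that $G(x)-G(y)\ge c\|x-y\|_\infty$ whenever $x\ge y$, where $c>0$. Then*
$$\gamma(g)\ge c^2\tau d+\frac1{4d}\operatorname{gmd}\Big(G(X)-c\sum_iX_i\Big)^2.$$

The proof is in Section III-B. Parts (a) and (b) are asymptotically tight for symmetric parallel systems as $p\to0$. Part (c) strictly improves [3, Theorem 5] unless $G(X)-c\sum_iX_i$ is constant.

For reliability estimation, Theorem 2 identifies the largest possible variance of (1) as $(pq-\Phi_d(\bar p))/(2n)$. For example, at $p=1/2$, the smallest possible fraction of the variance that antithetic sampling removes is $(1+o(1))(\ln2)^2/d$.

## III. Proofs of the Gini Bound and Its Consequences

### A. Proof of Theorem 1

*Proof.* By truncation, it suffices to treat bounded functions. For bounded isotonic $f$ and $g$, let
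$$\Theta(f,g)=\int_{\mathbb R}\operatorname{cov}\big(\mathbb 1\{f>s\},\mathbb 1\{g>s\}\big)\,\mathrm ds\ \ge0 .$$
Since $\Theta(g,g)=\operatorname{gmd}(g)/2$, it is enough to prove $\gamma(f,g)\ge\Theta(f,g)^2/d$. We use induction on $d$.

Write $f_t=f(t,\cdot)$, $m(t)=\mathbb Ef_t$, and $n(t)=\mathbb Eg_t$. The law of total covariance gives

$$\gamma(f,g)=\gamma(m,n)+\int_0^1\gamma(f_t,g_{1-t})\,\mathrm dt.\tag{3}$$

Let $z_m=\int_0^{1/2}(m(1-t)-m(t))\,\mathrm dt$, define $z_n$ likewise, and put $z=\min\{z_m,z_n\}$.

We first claim that $\gamma(m,n)\ge z_mz_n\ge z^2$. By bilinearity and the layer-cake formula, we may take $m$ and $n$ to be increasing indicators, with means $a$ and $b$. Then
$$\gamma(m,n)=\min\{ab,(1-a)(1-b)\}\ge\min\{a,1-a\}\min\{b,1-b\}=z_mz_n.$$

Next, fix $s$, and let $\phi=\mathbb 1\{f>s\}$ and $\chi=\mathbb 1\{g>s\}$. Then
$$\begin{aligned}\operatorname{cov}(\phi,\chi)-\int_0^1\operatorname{cov}(\phi_t,\chi_{1-t})\,\mathrm dt&\overset{(a)}\le\int_0^1\mathbb E[\phi_t(\chi_t-\chi_{1-t})]\,\mathrm dt\\&=\int_0^{1/2}\mathbb E[(\phi_{1-t}-\phi_t)(\chi_{1-t}-\chi_t)]\,\mathrm dt,\end{aligned}$$
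where (a) uses $\int_0^1\mathbb E\phi_t\,\mathbb E\chi_{1-t}\,\mathrm dt\le\mathbb E\phi\,\mathbb E\chi$. Both factors in the last expectation lie in $\{0,1\}$. Dropping either one and integrating over $s$ yields
$$\Theta(f,g)\le z+\Theta',\qquad\text{where }\Theta'=\int_0^1\Theta(f_t,g_{1-t})\,\mathrm dt.$$

If $d=1$, then $\Theta'=0$ and we are done. Otherwise, (3), the inductive hypothesis, and the Cauchy–Schwarz inequality give
$$\gamma(f,g)\ge z^2+\frac{\Theta'^2}{d-1}\ge\frac{(z+\Theta')^2}{d}\ge\frac{\Theta(f,g)^2}{d}.$$

For sharpness, the symmetric parallel system has Gini mean difference $2pq$. By (2), its gain is $(1+o(1))p^2/d$ as $p\to0$. □

### B. Proof of Corollary 6

*Proof.* Let $Z=g(U)-g(U')$. Then $\mathbb EZ^2=2\operatorname{var}(g)$ and $\mathbb EZ^4=2(\operatorname{kurt}(g)+3)\operatorname{var}(g)^2$. Part (a) follows from Theorem 1 and $\mathbb E|Z|\ge\mathbb EZ^2/M$. Part (b) follows from Theorem 1 and Hölder's inequality $(\mathbb E|Z|)^2\ge(\mathbb EZ^2)^3/\mathbb EZ^4$.

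For part (c), changing one coordinate at a time shows that $G(x)-c\sum_ix_i$ is isotonic. Expand $\gamma(g)$ bilinearly. The linear part contributes $c^2\tau d$, the cross terms are non-negative, and Theorem 1 applies to the remainder. □

## IV. Proofs of Properties of Binary Systems

### A. Proof of Proposition 3

*Proof.* Fix a coordinate $i$ of an isotonic event $f$. Let $m(y)$ be the integral of $f$ over $u_i$ when the other coordinates equal $y$. Then $f=\mathbb 1\{u_i>1-m(y)\}$, so for uniform $Y$,

$$\mathbb E[f(U)f(1-U)]=\mathbb E\big(m(Y)+m(1-Y)-1\big)_+ .\tag{4}$$

The right side is convex in $m$.

Suppose first that $f$ is constant on the cells of a finite product grid. Consider the polytope of isotonic functions $m$ that take values in $[0,1]$, have mean $\mathbb Ef$, and are constant on the cells in the other coordinates. Over this polytope, (4) is maximized at an extreme point.

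An extreme point takes at most one value in $(0,1)$. Indeed, two such values could be perturbed slightly, in either direction, while preserving the mean and the order. Hence we can make $f$ depend on $u_i$ through a single threshold, without changing its mean, increasing its gain, or refining the grid in other coordinates. Doing so for each $i$ gives a binary system.

A general isotonic event is non-constant on at most $dn^{d-1}$ cells of the grid of side $1/n$, since each diagonal chain of cells contains at most one such cell. So it is an $L^2$ limit of isotonic grid events. We obtain binary systems whose means tend to $p$ and whose gains have limit superior at most $\Gamma_d(p)$.

There are finitely many Boolean functions of $d$ bits, and the mean and gain are continuous in the thresholds. A convergent subsequence therefore gives a minimizer. A coordinate whose limiting threshold is $0$ or $1$ is irrelevant, and we reassign it the threshold $1/2$. □

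### B. A Spectral Inequality

Expand a binary system $f$ in the orthonormal basis $\prod_{i\in S}(x_i-\lambda_i)/\sqrt{\lambda_i(1-\lambda_i)}$, and let $\nu_f(S)=\hat f(S)^2$. The influence of a set $T$ of coordinates is
$$I_T(f)=\mathbb E\operatorname{var}(f\mid x_{T^c})=\sum_{S:\,S\cap T\ne\emptyset}\nu_f(S).$$

**Lemma 7** (Spectral lower bounds). *If $f$ and $g$ are binary systems with the same thresholds, then*
$$\gamma(f,g)\ge\sum_T\nu_g(T)I_T(f)\qquad\text{and}\qquad\gamma(f,g)\ge\operatorname{var}(g)\min_jw_j(f).$$

*Proof.* Let $x$ and $x'$ be the bit vectors of $U$ and $1-U$. The pairs $(x_i,x_i')$ are independent, and equal $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $\lambda_i$, $\lambda_i$, $1-2\lambda_i$. Let $x^T$ agree with $x'$ on $T$ and with $x$ elsewhere, and set
$$J_T=\mathbb P(f(x)=1,f(x^T)=0)=\mathbb P(f(x)=0,f(x^T)=1).$$
Harris's inequality, conditionally on $x_{T^c}$, gives $J_T\ge I_T(f)$. For $j\in T$, we also have $J_T\ge s_j\mathbb E[x_j(f(x)-f(x^T))]=w_j(f)$. So it suffices to show that

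$$\gamma(f,g)\ge\sum_T\nu_g(T)J_T.\tag{5}$$

For each $i$, consider block-diagonal matrices on $\mathbb R^2\oplus\mathbb R$, with the weighted trace $\operatorname{tr}(M\oplus c)=\lambda_i\operatorname{Tr}M+(1-2\lambda_i)c$. Let $e_i$ and $e_i'$ be the orthogonal projections onto two lines in $\mathbb R^2$ whose angle has squared cosine $\lambda_i$. Then
$$\operatorname{tr}e_i=\operatorname{tr}e_i'=\lambda_i,\qquad e_ie_i'e_i=\lambda_ie_i,\qquad\operatorname{tr}(e_ie_i')=\lambda_i^2.$$
On the tensor product, with the product trace, $Q=f(e_1,\dots,e_d)$ and $P=g(e_1',\dots,e_d')$ are orthogonal projections. They satisfy $\operatorname{tr}(QPQ)=\mathbb Ef\,\mathbb Eg$.

The tensor product splits into blocks $(\mathbb R^2)^{\otimes L}$ for $L\subseteq[d]$. The trace weight of block $L$ is the probability of each of the $2^{|L|}$ pairs $(x,x')$ with $\{i:x_i\ne x_i'\}=L$.

Call the bit value $1$ *high* for an upper coordinate, and $0$ *high* for a lower one. For such a pair and $i\in L$, exactly one of $x_i,x_i'$ is high. In the first case choose an eigenvector of $e_i$ in $\mathbb R^2$ with the high eigenvalue, and in the second case choose one of $e_i'$. These two vectors are linearly independent, so the $2^{|L|}$ resulting tensor products form a basis of the block.

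The vector assigned to $(x,x')$ is a combination of joint eigenvectors of the $e_i$ whose eigenvalue patterns are high wherever $x$ is high. By isotonicity, it is fixed by $Q$ if $f(x)=1$. Likewise, it is fixed by $P$ if $g(x')=1$. Hence the eigenvalue $1$ of $QPQ$ has weighted multiplicity at least $\mathbb E[f(x)g(x')]$. All eigenvalues lie in $[0,1]$, so
$$\gamma(f,g)=\operatorname{tr}(QPQ)-\mathbb E[f(x)g(x')]\ge\operatorname{tr}\big(QPQ-(QPQ)^2\big)=\operatorname{tr}\big(PQP(1-Q)\big).$$

Let $\chi_i=(e_i'-\lambda_i)/\sqrt{\lambda_i(1-\lambda_i)}$. For functions $h,k$ on $\{0,1\}$, evaluated at $e_i$ inside the traces, we have
$$\operatorname{tr}(hk)=\mathbb E[h(x_i)k(x_i)],\quad\operatorname{tr}(\chi_ihk)=\operatorname{tr}(h\chi_ik)=0,\quad\operatorname{tr}(\chi_ih\chi_ik)=\mathbb E[h(x_i)k(x_i')].$$
These identities are checked on $h,k\in\{1,e_i\}$, using $e_i\chi_ie_i=0$. Substituting $P=\sum_T\hat g(T)\prod_{i\in T}\chi_i$ now gives $\operatorname{tr}(PQP(1-Q))=\sum_T\nu_g(T)J_T$, which proves (5). □

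For a single system $f$, we drop $f$ from the notation and write
$$\theta_i=I_{\{i\}}=(1-\lambda_i)w_i,\qquad\nu_i=\nu(\{i\})=\delta_i\theta_i.$$
If $S$ and $T$ both meet a set $L$, then $\mathbb 1\{S\cap T\neq\emptyset\}\ge|S\cap T\cap L|/\sqrt{|S\cap L||T\cap L|}$. Lemma 7 thus gives $\gamma\ge\sum_{i\in L}\big(\sum_{S\ni i}\nu(S)|S\cap L|^{-1/2}\big)^2$. By the Cauchy–Schwarz inequality,

$$I_L\le\sum_S\nu(S)\sqrt{|S\cap L|}\le\sqrt{|L|\gamma}.\tag{6}$$

## V. Proof of the Stability Result

### A. Proof of Proposition 4 When $p_\infty=0$

*Proof.* Here $\Psi(p)=(1+o(1))p$. By (6), $\sum_S\nu(S)\sqrt{|S|}\le(1+o(1))p$, whereas $\sum_{S\ne\emptyset}\nu(S)=pq$. Hence $\sum_i\nu_i=(1-o(1))p$. By Lemma 7,
$$\frac{(1-o(1))p^2}{d}\le\sum_i\nu_i^2\le\sum_i\nu_i\theta_i\le\gamma\le\frac{(1+o(1))p^2}{d}.$$
Therefore $\sum_i(\nu_i-p/d)^2$ and $\sum_i\nu_i(\theta_i-\nu_i)$ are both $o(p^2/d)$. So for all but $o(d)$ coordinates, both $\nu_i$ and $\theta_i$ equal $(1+o(1))\omega$.

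For these coordinates $\delta_i\to1$. Thus $r_i\le1-\delta_i\to0$, $\lambda_i\to0$, and $w_i=(1+o(1))\omega$. They are upper, since a lower coordinate forces $p\ge\delta_i/2$. □

### B. Proof of Proposition 4 When $p_\infty>0$

*Proof.* Now $d\to\infty$ and $\gamma=O(1/d)$. By (6),

$$\sum_S\nu(S)\sqrt{|S|}=O(1),\qquad\text{so}\qquad\sum_{|S|>K}\nu(S)=O(K^{-1/2}).\tag{7}$$

We reveal the coordinates one at a time and bound the large jumps of the resulting martingale in two ways. Given an ordering, relabel the coordinates accordingly, and put
$$M_i=\mathbb E[f\mid x_{\le i}],\qquad\Delta_i=\mathbb E[D_i\mid x_{<i}].$$
Then $M_i-M_{i-1}=s_i\Delta_i(x_i-\lambda_i)$, and this increment has variance
$$v_i=\lambda_i(1-\lambda_i)\mathbb E\Delta_i^2=\sum_{\max S=i}\nu(S).$$
Also let $\theta_i^K=\sum_{S\ni i,\,|S|\le K}\nu(S)$.

**Step 1: Small contributions.** For every ordering and every $\varepsilon\in(0,1]$,

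$$0\le y_i\le\min\{v_i,\varepsilon\theta_i\}\text{ for all }i\quad\Longrightarrow\quad\sum_iy_i=O(\varepsilon^{1/4}).\tag{8}$$

Indeed, $I_T\ge\max_{i\in T}\theta_i$, so Lemma 7 gives $\sum_i\theta_i\theta_i^K\le K\gamma$. Using (7),
$$\sum_iy_i\le\sum_i\min\{\varepsilon\theta_i,\theta_i^K\}+O(K^{-1/2})\le\sqrt{d\varepsilon K\gamma}+O(K^{-1/2}).$$
Taking $K=\lceil\varepsilon^{-1/2}\rceil$ proves (8).

**Step 2: Bits that are not rare.** Fix $\kappa>0$ and $K$, and place the set $N=\{i:\lambda_i>\kappa\}$ first. Hypercontractivity [15, Chapter 10] states that $\|h\|_4\le C(\kappa,K)\|h\|_2$ for polynomials $h$ of degree at most $K$ in $x_N$. For $i\in N$, Hölder's inequality then shows that the part of $\Delta_i$ of degree less than $K$ has squared norm at most $C(\kappa,K)^2\|\Delta_i\|_{4/3}^2\le C(\kappa,K)^2\delta_i^{3/2}$. Hence
$$\sum_{\max S=i,\ |S|\le K}\nu(S)\le C(\kappa,K)^2\delta_i^{1/2}\theta_i.$$
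Since $\kappa^2\delta_i^3/4\le\nu_i\theta_i\le\gamma$, we have $\max_{i\in N}\delta_i\to0$. By (7) and (8), $\sum_{i\in N}v_i\le o(1)+O(K^{-1/2})$. As $K$ is arbitrary,

$$\operatorname{var}(\mathbb E[f\mid x_N])\to0.\tag{9}$$

From now on, let $\kappa\to0$ slowly enough that (9) still holds, and set
$$\varepsilon=\kappa^{1/15},\qquad K=\lceil\varepsilon^{-13}\rceil,\qquad\rho=1-\varepsilon^{12},\qquad\sigma=\varepsilon^{1/8}.$$
*All estimates in Steps 3 and 4 are uniform over orderings that place $N$ first.* Let $G_i=\{\Delta_i>\varepsilon\}$ for $i\notin N$, let $G_i=\emptyset$ for $i\in N$, and define
$$a_i=\lambda_i\mathbb E[\Delta_i\mathbb 1_{G_i}].$$

**Step 3: An upper bound on $\sum_ia_i$.** Let $|T|\le K$. Grouping the sets $S$ by $\max(S\cap T)$ gives $I_T=\sum_{i\in T}\lambda_i(1-\lambda_i)\mathbb EZ_i^2$, where $Z_i$ is the average of $D_i$ over the bits $x_j$ with $j\in T$ and $j>i$.

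If $i\notin N$, these bits all vanish with probability at least $1-K\kappa$. So $Z_i$ is within $K\kappa$ of $\{0,1\}$, which implies $Z_i^2\ge(Z_i-K\kappa)\mathbb 1_{G_i}$. Since $\mathbb E[Z_i\mid x_{<i}]=\Delta_i$ and $K\kappa/\varepsilon=O(\varepsilon)$, we obtain
$$I_T\ge(1-C\varepsilon)\sum_{i\in T}a_i$$
for an absolute constant $C$. We insert this in Lemma 7 and keep the surplus of the singletons:

$$\gamma\ge(1-C\varepsilon)\sum_ia_i\theta_i^K+\sum_i\nu_i\big(\theta_i-(1-C\varepsilon)a_i\big).\tag{10}$$

Each term of the last sum is non-negative.

We next show that

$$\sum_i(a_i-\theta_i^K)_+=o(1).\tag{11}$$

Obtain $\tilde x$ from $x$ by resampling each bit independently with probability $1-\rho$, and put
$$\tilde\theta_i=\lambda_i(1-\lambda_i)\mathbb E[D_i(x)D_i(\tilde x)]=\sum_{S\ni i}\rho^{|S|-1}\nu(S).$$
Then $\sum_i(\tilde\theta_i-\theta_i^K)_+\le\sup_{k>K}k\rho^{k-1}=o(1)$. Also $a_i\le2v_i/\varepsilon$, so $\sum_i\lambda_ia_i\le\kappa/\varepsilon=o(1)$. It therefore suffices to bound $\sum_i((1-\lambda_i)a_i-\tilde\theta_i)_+$.

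Let $W=\{f(x)\ne f(\tilde x)\}$ and $Y_i=(x_i+\lambda_i)\mathbb 1_{G_i}$. For $i\notin N$,
$$(1-\lambda_i)a_i-\tilde\theta_i\le\lambda_i\mathbb P\big(G_i,\ D_i(x)\ne D_i(\tilde x)\big)\overset{(a)}\le2\mathbb E[\mathbb 1_WY_i].$$
To see (a), note that $D_i(x)\ne D_i(\tilde x)$ forces $f_i^b(x)\ne f_i^b(\tilde x)$ for some $b\in\{0,1\}$. These events and $G_i$ are jointly independent of $(x_i,\tilde x_i)$. Moreover, $\mathbb P(x_i=\tilde x_i=1)\ge\lambda_i/2$ and $\mathbb P(x_i=\tilde x_i=0)\ge1/2$.

Since $\mathbb E[Y_i\mid x_{<i}]\le4\varepsilon^{-2}\lambda_i(1-\lambda_i)\Delta_i^2$, we have
$$\mathbb E\Big[\sum_{i>k}Y_i\ \Big|\ x_{\le k}\Big]\le4\varepsilon^{-2}\operatorname{var}(f\mid x_{\le k})\le\varepsilon^{-2}\quad\text{for all }k\ge0.$$
Expanding the square and using $Y_i\le2$ gives $\mathbb E(\sum_iY_i)^2\le4\varepsilon^{-4}$. By (7),
$$\mathbb P(W)=2\sum_S\nu(S)(1-\rho^{|S|})\le2\sqrt{1-\rho}\,\sum_S\nu(S)\sqrt{|S|}=O(\varepsilon^6).$$
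The Cauchy–Schwarz inequality yields $\sum_i\mathbb E[\mathbb 1_WY_i]=O(\varepsilon)$, which proves (11).

Put $c_i=\min\{a_i,\theta_i^K\}$. By (10), (11), and Assumption 1,

$$d\sum_ic_i^2\le\Psi(p)^2+o(1),\qquad\sum_ia_i=\sum_ic_i+o(1)\le\Psi(p)+o(1).\tag{12}$$

**Step 4: A matching lower bound.** The function $\Psi$ is concave and symmetric about $1/2$, where it has a corner. Let $\psi$ be obtained by replacing $\Psi$ on $[\frac12-\sigma,\frac12+\sigma]$ with the parabola that makes the result continuously differentiable. Then $\psi\to\Psi$ uniformly, and
$$\psi(0)=\psi(1)=0,\qquad|\psi'|\le1,\qquad-O(1/\sigma)\le\psi''\le-1\ \text{ a.e.}$$
Direct computation gives
$$\psi'(m)+\frac{\psi(m)}{1-m}\ \begin{cases}=1,&m\le\frac12-\sigma,\\ \le1+O(\sigma),&|m-\frac12|\le\sigma,\\ \le2\ln2-1<\frac12,&m\ge\frac12+\sigma.\end{cases}$$

Let $\beta(m,\Delta)=\psi(m)+\Delta\psi'(m)-\psi(m+\Delta)$ for $0\le\Delta\le1-m$. Since $\psi''\le-1$, the slope of the chord of $\psi$ on $[m,m+\Delta]$ exceeds the slope on $[m,1]$ by at least $(1-m-\Delta)/2$. Therefore

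$$\beta(m,\Delta)\le\Delta\Big(1+O(\sigma)-\tfrac12(1-m-\Delta)-\tfrac12\mathbb 1\{m>\tfrac12+\sigma\}\Big).\tag{13}$$

We also have $\beta(m,\Delta)=O(\Delta^2/\sigma)$.

Let $m_i=\mathbb E[f_i^0\mid x_{<i}]$ for upper $i$, and $m_i=\mathbb E[1-f_i^0\mid x_{<i}]$ for lower $i$. Set
$$R_i=1-m_i-\Delta_i,\qquad\xi_i=\tfrac12R_i+\tfrac12\mathbb 1\{m_i>\tfrac12+\sigma\}.$$
Then $R_i\ge0$ and $\mathbb ER_i=r_i$. By the symmetry and concavity of $\psi$,
$$\begin{aligned}\psi(M_{i-1})-\mathbb E[\psi(M_i)\mid x_{<i}]&=\psi(m_i+\lambda_i\Delta_i)-(1-\lambda_i)\psi(m_i)-\lambda_i\psi(m_i+\Delta_i)\\&\le\lambda_i\beta(m_i,\Delta_i).\end{aligned}$$

Take expectations and sum over $i\notin N$. The left side telescopes to $\Psi(p)+o(1)$, by (9) and $\psi(M_d)=0$. On the right, the events $\{\Delta_i\le\varepsilon\}$ contribute $O(\varepsilon^{1/4}/\sigma)=o(1)$, by (8) with $y_i=\lambda_i(1-\lambda_i)\mathbb E[\Delta_i^2\mathbb 1\{\Delta_i\le\varepsilon\}]$. Applying (13) on $G_i$ gives
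$$\Psi(p)+\sum_i\lambda_i\mathbb E[\Delta_i\xi_i\mathbb 1_{G_i}]\le(1+o(1))\sum_ia_i+o(1).$$

Comparing with (12), we get $\sum_ic_i=\Psi(p)+o(1)$, and hence $d\sum_i(c_i-\omega)^2=o(1)$. Together with (10) and (11), this yields

$$\sum_i|a_i-\omega|=o(1),\qquad\sum_i\lambda_i\mathbb E[\Delta_i\xi_i\mathbb 1_{G_i}]=o(1),\tag{14}$$

$$\sum_i\nu_i\big(\theta_i-(1-C\varepsilon)a_i\big)=o(1/d).\tag{15}$$

Since $a_i=0$ on $N$, (14) implies $|N|=o(d)$. So $I_N=o(1)$ by (6).

**Step 5: Most residuals are small.** Fix $\eta\in(0,1/10)$, and let $\mathcal B=\{i\notin N:r_i>3\eta\}$. We show that $|\mathcal B|=o(d)$ by revealing a small random part of $\mathcal B$ early.

Fix $\pi\in(0,1)$. Form $B\subseteq\mathcal B$ by keeping each element independently with probability $\pi$, and place $B$ immediately after $N$. Outside the event $H_i=\{\Delta_i\ge\frac13,\ R_i\le\eta\}$, we have $\xi_i\ge\eta/2$. So (14) gives

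$$|B|\,\omega\le\sum_{i\in B}\lambda_i\mathbb P(H_i)+o(1),\tag{16}$$

uniformly in $B$.

Let $i\in B$. If $\delta_i<1/4$, Chebyshev's inequality gives $\mathbb P(H_i)\le144\operatorname{var}(\Delta_i)$. If $\delta_i\ge1/4$, then $\lambda_i\le32\nu_i$, and
$$\mathbb P(H_i)\le\frac{\operatorname{var}(R_i)}{4\eta^2}\le\frac{\operatorname{var}(M_{i-1})+\operatorname{var}(\Delta_i)}{2\eta^2},$$
because $R_i+(1-\lambda_i)\Delta_i$ equals $1-M_{i-1}$ or $M_{i-1}$. Since $\lambda_i(1-\lambda_i)\operatorname{var}(\Delta_i)=v_i-\nu_i$, in both cases
$$\lambda_i\mathbb P(H_i)\le C_\eta\big(v_i-\nu_i+\nu_i\operatorname{var}(M_{i-1})\big),$$
where $C_\eta$ depends only on $\eta$. By our choice of ordering,
$$\sum_{i\in B}(v_i-\nu_i)\le I_N+\sum_{S\subseteq B,\,|S|\ge2}\nu(S),\qquad\operatorname{var}(M_{i-1})\le I_N+\sum_{\emptyset\ne S\subseteq B\setminus\{i\}}\nu(S).$$
Averaging (16) over $B$ thus gives $\pi|\mathcal B|\omega\le2C_\eta\pi^2+o(1)$. Since $\pi$ is arbitrary, $|\mathcal B|=o(d)$.

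**Step 6: Weights and types.** Let $\eta\to0$ slowly. By Step 5 and (14), all but $o(d)$ coordinates lie outside $N$ and satisfy $r_i=o(1)$ and $a_i=(1+o(1))\omega$.

For these coordinates, $\delta_i=1-\mathbb Em_i-r_i\ge\min\{p,q\}-o(1)$, so $\nu_i=\delta_i\theta_i$ is at least a constant multiple of $1/d$. By (15), after discarding $o(d)$ more coordinates we have $\theta_i=(1+o(1))\omega$. Hence $w_i=(1+o(1))\omega$, and $\lambda_i$ is of exact order $1/d$.

Finally, let $A_+$ be the event that $x_i=1$ for some remaining upper coordinate, and define $A_-$ likewise for the lower ones. Both $\mathbb P(A_+,f=0)$ and $\mathbb P(A_-,f=1)$ are at most the sum of $\lambda_ir_i$ over the remaining coordinates, which is $o(1)$. By independence, $\mathbb P(A_+)\mathbb P(A_-)=\mathbb P(A_+\cap A_-)=o(1)$. So one of the two types has only $o(d)$ remaining coordinates. Discarding them leaves $V$. □

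## VI. Proofs of the Exact Results

We use two identities. First, conditioning on $(x_i,x_i')$ gives

$$\gamma(f)=w_i^2+(1-2\lambda_i)\gamma(f_i^0)+2\lambda_i\gamma(f_i^0,f_i^1).\tag{17}$$

Second, suppose $f$ is obtained by connecting an isotonic event $h$ in parallel with $n$ upper bits on separate coordinates, with probabilities $\mu_1,\dots,\mu_n\le1/2$. Writing $q=1-\mathbb Ef$ and $q_h=1-\mathbb Eh$, independence gives

$$q=q_h\prod_l(1-\mu_l),\qquad q^2-\gamma(f)=\big(q_h^2-\gamma(h)\big)\prod_l(1-2\mu_l).\tag{18}$$

### A. Proof of Proposition 5

*Proof.* Note that $q$ is bounded away from $0$ and that $\gamma(f)=O(\omega)$. An upper coordinate satisfies $\delta_i=(q-r_i)/(1-\lambda_i)$. So $\lambda_i=O(\omega)$ and $\delta_i=q+o(1)$ for $i\in V$.

**Step 1: Rewiring a coordinate.** For $i\in V$, let $\tilde f=\tilde x_i\vee f_i^0$, where $\tilde x_i$ is an upper bit on coordinate $i$ with probability $w_i/(q+w_i)\le\lambda_i$. This system also has mean $p$. Applying (17) to both systems gives

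$$\gamma(f)-\gamma(\tilde f)=2\lambda_i\Big(\gamma(f_i^0,f_i^1)-\frac{r_i\,\gamma(f_i^0)}{q+w_i}\Big).\tag{19}$$

By (17), $\gamma(f_i^0)\le(1+o(1))\gamma(f)$. So rewiring increases the gain by at most $o(\omega^2)$.

Rewiring multiplies the residuals of the other coordinates in $V$ by at most $(1-\lambda_i)^{-1}$. These coordinates therefore keep residual $o(1)$ and weight $(1+o(1))\omega$. Thus any fixed number of them can be rewired in succession, at a total cost of $o(\omega^2)$.

**Step 2: No coordinate has small weight.** We claim that

$$\min_jw_j(f)\ge(1-o(1))\omega.\tag{20}$$

Along subsequences with bounded $d$, eventually $V=[d]$ and the claim is immediate. So suppose $d\to\infty$. The idea is that a coordinate of small weight would be better used as an additional parallel component.

Let $j$ attain the minimum, fix $k\ge2$, and rewire $k$ coordinates of $V\setminus\{j\}$. The result consists of $k$ bits in parallel with the system $h$ obtained from $f$ by setting those $k$ bits to $0$. Put
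$$y=p-\mathbb Eh=(1+o(1))k\omega,\qquad w=w_j(h)\le(1+o(1))w_j(f),\qquad s=s_j.$$

For $t\in[-1,1]$, let $h_t$ be $h$ with its $j$th threshold moved so that $\mathbb P(x_j=1)=(1+t)\lambda_j$. Then $\mathbb Eh_t=\mathbb Eh+stw$. The function $t\mapsto\mathbb E[h_t(U)h_t(1-U)]$ is affine on $[-1,0]$, and it is convex on $[-1,1]$ by (4). Hence there is a number $A$ such that
$$\gamma(h_t)\le\gamma(h)+tA+t^2w^2\qquad\text{for all }t\in[-1,1].$$
By (18), $\gamma(h)=O(\omega)$. Since $\gamma(h_{\pm1})\ge0$, also $A=O(\omega)$.

When $n$ is fixed and $\gamma(h)$ and all $\mu_l$ are $O(\omega)$, expanding (18) shows that a combined system of mean $p$ has gain
$$\gamma(h)\Big(1-\frac{2(p-\mathbb Eh)}q\Big)+\sum_l(q\mu_l)^2+O(\omega^3),\quad\text{where}\quad\sum_lq\mu_l=p-\mathbb Eh+O(\omega^2).$$
Define
$$E(t,n)=\big(\gamma(h)+tA+t^2w^2\big)\Big(1-\frac{2(y-stw)}q\Big)+\frac{(y-stw)^2}{n}.$$
The rewired system has gain $E(0,k)+o(\omega^2)$, so $E(0,k)\le\gamma(f)+o(\omega^2)$.

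Since $y-stw>0$, we can connect $h_t$ in parallel with $n$ identical bits so that the mean is $p$. The gain is then at most $E(t,n)+O(\omega^3)$. This uses at most $d$ coordinates when $n=k$. It also does so when $(t,n)=(-1,k+1)$, because $h_{-1}$ ignores coordinate $j$. As $f$ is a minimizer, in all these cases

$$E(t,n)-E(0,k)\ge-o(\omega^2).\tag{21}$$

With $A'=A(1-2y/q)+2sw\gamma(h)/q$, we have
$$E(t,k)-E(0,k)=t\,(A'-2syw/k)+O(t^2\omega^2).$$
Applying (21) with arbitrarily small fixed $t$ of both signs gives $A'=2s\omega w+o(\omega^2)$. In particular, $A=O(\omega^2)$. Consequently,
$$\begin{aligned}E(-1,k+1)-E(0,k)&=-2s\omega w+w^2+\frac{(k\omega+sw)^2}{k+1}-k\omega^2+o(\omega^2)\\&=\frac{(k+2)w^2-2s\omega w-k\omega^2}{k+1}+o(\omega^2)\\&\le\frac{(w+\omega)\big((k+2)w-k\omega\big)}{k+1}+o(\omega^2).\end{aligned}$$
By (21), $w\ge\big(\frac k{k+2}-o(1)\big)\omega$. Since $k$ is arbitrary, (20) follows.

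**Step 3: Rewiring lowers the gain unless the residual is zero.** Suppose $i\in V$ has $r_i>0$. For $j\ne i$, we have $w_j(f_i^1)\le\mathbb P(f_i^1=0)=r_i$ and
$$w_j(f)=(1-\lambda_i)w_j(f_i^0)+\lambda_iw_j(f_i^1).$$
So (20) gives $w_j(f_i^0)\ge(1-o(1))\omega$. By the second bound in Lemma 7,
$$\gamma(f_i^0,f_i^1)\ge r_i(1-r_i)\min_{j\ne i}w_j(f_i^0)\ge(1-o(1))\,r_i\omega.$$
On the other hand,
$$\frac{r_i\,\gamma(f_i^0)}{q+w_i}\le\Big(\frac{\Psi(p_\infty)}{1-p_\infty}+o(1)\Big)r_i\omega.$$
Since $\Psi(p)<1-p$ on $[0,1)$, the right side of (19) is eventually positive. This contradicts the minimality of $f$. □

### B. Proof of Theorem 2

*Proof.* Call a system *parallel* if it is a disjunction of upper bits with probabilities $\mu_1,\dots,\mu_d\in[0,1/2]$. Superadditivity of the geometric mean gives $1+\prod_l(1-2\mu_l)^{1/d}\le\prod_l(2-2\mu_l)^{1/d}=2q^{1/d}$. By (18), every parallel system therefore satisfies

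$$\gamma(f)\ge\Phi_d(q).\tag{22}$$

By (2), minimizers satisfy the gain condition in Assumption 1.

*Part (a): Small $p$.* There is a $p_0\in(0,1/2)$ such that every minimizer with $0<p\le p_0$, in every dimension, has an upper coordinate with zero residual. Otherwise, a sequence of counterexamples with $p\to0$ would contradict Propositions 4 and 5.

For such a minimizer, $f=x_i\vee f_i^0$ with $\lambda_i\le p<1/2$. By (18), $f_i^0$ is a minimizer in dimension $d-1$, and its mean is smaller than $p$. Repeating until the remaining system vanishes shows that $f$ is parallel. Now (2) and (22) prove the theorem for $p\le p_0$. Duality proves it for $p\ge1-p_0$.

*Part (b): Large $d$.* Suppose the theorem fails along a sequence with $d\to\infty$, and take minimizers $f$, so that $\gamma(f)<\Phi_d(\bar p)$. By part (a), we may assume $p\to p_\infty\in[p_0,1-p_0]$. Passing to a subsequence and to duals if necessary, we may also assume that the coordinates of $V$ in Proposition 4 are upper.

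By Proposition 5, $f=h\vee\bigvee_{i\in V}x_i$, where $h$ depends on the $o(d)$ coordinates outside $V$. By (6),
$$q^2\,\mathbb Eh\le\mathbb P(x_V=0)\operatorname{var}(h)=I_{V^c}=o(1).$$
By (18), $h$ is a minimizer for its own dimension and mean. So eventually $h$ vanishes or is parallel, by part (a). Thus $f$ is parallel, and (22) gives $\Phi_d(q)<\Phi_d(\bar p)$. This forces $q<1/2$ and $\Phi_d(q)<\Phi_d(1-q)$.

It remains to rule this out. The functions $d\,\Phi_d(z)$ converge to $(z\ln z)^2$ locally uniformly on $\operatorname{Re}z>0$, so their derivatives converge as well. The limit has a negative derivative at $1/2$, which excludes $p_\infty=1/2$. The function $-z\ln z+(1-z)\ln(1-z)$ is strictly concave on $(0,1/2)$ and vanishes at both ends, so it is positive there. This excludes $p_\infty>1/2$ and completes the proof. □

## VII. Conclusion

Monotonicity alone guarantees an antithetic gain of order $1/d$ once the spread of the output is measured by its Gini mean difference. We found the optimal constant in every dimension. We also showed that symmetric series and parallel systems are the exact worst case for events when the dimension is large or the probability is close to $0$ or $1$.

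Two questions remain open. We conjecture that Theorem 2 holds for all $d$ and $p$, but our stability argument is asymptotic and does not reach moderate probabilities in small dimensions. It is also natural to ask for the worst integrand with a prescribed non-binary output distribution. Its level sets are nested, so they cannot be optimized separately.
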